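# On the R-Superlinear Convergence of the Positive Barzilai–Borwein-Like Stepsize in Two and Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai, Al-Baali and Yang proved that the gradient method with the stepsize $\|\mathbf s_{k-1}\|/\|\mathbf y_{k-1}\|$ is R-superlinearly convergent on two-dimensional strictly convex quadratics under an assumption on the starting points, and asked whether the assumption is needed. We settle this for every nonsingular symmetric matrix with two distinct eigenvalues $a,b$, using their signed stepsize in the indefinite case. Unless the first two stepsizes both equal $2/(a+b)$, the method terminates or has R-order exactly $\sqrt2$. In the remaining case the gradient norms form a geometric sequence, which diverges if the matrix is indefinite. We then treat three unequally spaced eigenvalues with $0<|\lambda_1|<\lambda_2<\lambda_3$. Here a nonterminating iteration is R-superlinear if and only if some computed inverse stepsize comes within a fixed distance of the spectrum. In that event $\log\log(1/\|\mathbf g_k\|)$ eventually lies between $c\sqrt k$ and $k$, and every growth order $k^s$ with $1/2\le s\le1$ occurs. For positive definite matrices these orders also occur for the Barzilai–Borwein method, so a recent bound of Gu is sharp.

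**Keywords** Gradient method • Barzilai–Borwein stepsize • Symmetric linear system • R-superlinear convergence • Lyapunov function

## 1 Introduction

We are concerned with the quadratic problem

$$\min f(\mathbf x)=\tfrac12\mathbf x^TA\mathbf x-\mathbf b^T\mathbf x \tag{1}$$

with $A$ symmetric positive definite, and more generally with the system $A\mathbf x=\mathbf b$ with $A$ symmetric and nonsingular. Writing $\mathbf g_k=A\mathbf x_k-\mathbf b$, a gradient method has the form

$$\mathbf x_{k+1}=\mathbf x_k-\alpha_k\mathbf g_k. \tag{2}$$

From the differences $\mathbf s_{k-1}=\mathbf x_k-\mathbf x_{k-1}$ and $\mathbf y_{k-1}=\mathbf g_k-\mathbf g_{k-1}$, Barzilai and Borwein (BB) [1] formed the stepsizes

$$\alpha_k^{BB1}=\frac{\mathbf s_{k-1}^T\mathbf s_{k-1}}{\mathbf s_{k-1}^T\mathbf y_{k-1}},\qquad \alpha_k^{BB2}=\frac{\mathbf s_{k-1}^T\mathbf y_{k-1}}{\mathbf y_{k-1}^T\mathbf y_{k-1}}. \tag{3}$$

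Dai, Al-Baali and Yang [3] studied the geometric mean of the two, and gave it a sign for use on indefinite systems:

$$\alpha_k=\operatorname{sign}(\mathbf s_{k-1}^T\mathbf y_{k-1})\frac{\|\mathbf s_{k-1}\|}{\|\mathbf y_{k-1}\|},\qquad k\ge2. \tag{4}$$

We call the resulting iteration method (4). For problem (1) it is their positive stepsize method. The point $\mathbf x_1$ and the stepsize $\alpha_1\ne0$ are arbitrary; after a shift of index this includes starting from two arbitrary distinct points. The method terminates if some $\mathbf g_k$ vanishes, and it is R-superlinear if $\|\mathbf g_k\|^{1/k}\to0$.

The BB method converges on (1) in every dimension (Raydan [11]), at an R-linear rate (Dai and Liao [6]). In two dimensions it is R-superlinear apart from exceptional starting points [1, 2]. Using a simplified model, Dai and Fletcher [4] predicted a change of behavior between dimensions three and four. Li, Jiang and Hong [10] found open sets of problems with only linear convergence in each dimension from four on. For three unequally spaced positive eigenvalues, Gu [8] proved that BB1 satisfies $\|\mathbf g_k\|\le\exp(-e^{c\sqrt k})$ for large $k$, provided that one Rayleigh quotient comes close enough to the spectrum.

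Less is known about method (4), whose two-dimensional recurrence remains nonlinear after taking logarithms. Theorem 1.2.6 of [3] gives R-superlinear convergence for (1) in two dimensions when a combination of the initial logarithmic component ratios is large enough. Dai, Huang and Liu [5] proved such a result for a family of stepsizes containing the geometric mean, under an assumption of the same kind. Two questions are left open in [3]: can the assumption be removed, and does method (4) converge on every symmetric system?

Theorem 2.4 answers both. With two eigenvalues, the only obstruction to superlinear convergence is a stationary start, and every other nonterminating iteration has R-order exactly $\sqrt2$. Stationary starts exist for some indefinite matrices, and then the method diverges. Theorem 3.4 gives a necessary and sufficient condition for superlinear convergence with three unequally spaced eigenvalues, of which the smallest in modulus may be negative. Theorem 3.6 shows that its rate, and also the rate in [8], cannot be improved beyond the constant $c$.

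The logarithmic variables used below come from [1, 2, 3]. The form of the criterion in Theorem 3.4 is due to Gu [8] for BB1, as is the observation that a stationary state cannot be entered from outside. Limiting recursions like that of Section 3.1 appear in [4, 8]. Our main additions are two explicit Lyapunov functions and the construction of slow iterations. The first function is of the Lur'e–Postnikov type familiar in control theory (see, for example, [7]).

Section 2 deals with two eigenvalues and Section 3 with three. Section 4 contains some closing remarks.

## 2 Analysis of Method (4) for Two Eigenvalues

### 2.1 Some Basic Analysis

Put $\mu_k=1/\alpha_k$. For an eigenvalue $\lambda$, the *component* $g_k(\lambda)$ is the length of the projection of $\mathbf g_k$ onto its eigenspace. For $k\ge1$,

$$g_{k+1}(\lambda)=\Big|1-\frac{\lambda}{\mu_k}\Big|\,g_k(\lambda),\qquad \mu_{k+1}=\operatorname{sign}(\mathbf g_k^TA\mathbf g_k)\frac{\|A\mathbf g_k\|}{\|\mathbf g_k\|}. \tag{5}$$

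Thus multiplicities play no role. We allow $\operatorname{sign}(0)$ to be fixed as either $1$ (as in [3]) or $-1$, so that $(A,\mathbf b)$ may be replaced by $(-A,-\mathbf b)$.

Let $A$ have two distinct eigenvalues $a,b$. If $\mathbf g_k$ is an eigenvector, then $\mu_{k+1}$ is its eigenvalue and the method terminates. This happens if a component of $\mathbf g_2$ vanishes. It also happens if $a=-b$, since $\mu_2$ is then an eigenvalue. We therefore assume that $0<|a|<b$ and that both components of $\mathbf g_2$ are nonzero.

Set $q_k=g_k(a)^2/g_k(b)^2$, $M_k=\log q_k$ and $\beta=(a+b)/2$. Then $\mu_{k+1}=\nu(M_k)$, where

$$\nu(M)=\operatorname{sign}(ae^M+b)\sqrt{\frac{a^2e^M+b^2}{e^M+1}}. \tag{6}$$

We have

$$\nu^2-a^2=\frac{b^2-a^2}{1+e^M},\qquad b^2-\nu^2=\frac{b^2-a^2}{1+e^{-M}}. \tag{7}$$

Hence $|\nu|$ decreases strictly from $b$ to $|a|$, and no component ever vanishes. By (5),

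$$M_{k+1}=M_k-T(\mu_k),\qquad T(\mu)=2\log\Big|\frac{\mu-b}{\mu-a}\Big|. \tag{8}$$

Where it is defined, $T(\mu)$ has the sign of $\beta-\mu$. With $F=T\circ\nu$, relation (8) becomes $M_{k+2}=M_{k+1}-F(M_k)$.

**Lemma 2.1** *The functions $|\nu+a|$ and $|\nu+b|$ are bounded away from zero. The function $F(M)-2M$ is bounded, and $F(M)-M$ is strictly increasing.*

*Proof.* If $a>0$, then $\nu\in(a,b)$. If $a<0$, put $\rho=\sqrt{|a|b}$ and $\bar M=\log(b/|a|)$. Then $\nu\in(\rho,b)$ for $M<\bar M$, $\nu\in(-\rho,a)$ for $M>\bar M$, and $\nu(\bar M)=\pm\rho$. This proves the first claim. The second follows because (7) gives $F(M)=2M+2\log|(\nu+a)/(\nu+b)|$.

Wherever $\nu$ is continuous, differentiation of (7) and (8) gives

$$F'(M)=\frac{(\nu+a)(\nu+b)}{\nu(a+b)}=1+\frac{\nu^2+ab}{\nu(a+b)}>1, \tag{9}$$

since $\nu^2+ab$ has the sign of $\nu$. If $a<0$, then $F$ jumps at $\bar M$ from $T(\rho)$ to $T(-\rho)$. The jump is upward, because $(b-\rho)/(\rho+|a|)<(b+\rho)/(\rho-|a|)$. □

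Let $M_*$ be the point where $F$ changes sign, and put $G(z)=F(M_*+z)-z$. This function is strictly increasing, with $G(0-)\le0\le G(0+)$. Therefore $\Gamma(z)=\int_0^zG(t)\,dt$ is convex, and positive for $z\ne0$.

For real $t$, let $H(t)$ be the unique $x$ with $t-x\in[G(x-),G(x+)]$. Thus $H$ is the inverse of $z\mapsto F(M_*+z)$, made constant across the jump. By Lemma 2.1, $H$ is 1-Lipschitz, $H(0)=0$, and $H(t)-t/2$ is bounded. With $z_k=M_k-M_*$ and $\mathbf v_k=(z_k,z_{k+1})$, the recurrence can be read backwards as

$$\mathbf v_k=B(\mathbf v_{k+1}),\qquad B(y,z)=(H(y-z),\,y). \tag{10}$$

The map $B$ is continuous even when $F$ is not.

### 2.2 R-Superlinear Convergence of Method (4)

Define

$$W(x,y)=x^2-xy+y^2+\Gamma(x)\ \ge\ \tfrac12(x^2+y^2). \tag{11}$$

**Lemma 2.2** *For every $\mathbf v\ne\mathbf 0$ we have $W(B(\mathbf v))<W(\mathbf v)$.*

*Proof.* Let $\mathbf v=(y,z)$, $x=H(y-z)$ and $p=y-z-x$, so that $p$ is a subgradient of $\Gamma$ at $x$. Substituting $z=y-x-p$ gives

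$$W(y,z)-W(x,y)=p^2+px+\big[\Gamma(y)-\Gamma(x)-p(y-x)\big].$$

All three terms are nonnegative. If they all vanish, then $p=0$, which forces $x=0$. The bracket then equals $\Gamma(y)$, so $y=0$ and $z=0$. □

The next lemma allows small errors, which will be needed in Section 3.

**Lemma 2.3** *For each $\eta>0$ there are $\varepsilon,L>0$ with the following property. Let $\mathbf w_0,\dots,\mathbf w_n\in\mathbb R^2$ satisfy $\|\mathbf w_{j+1}-B(\mathbf w_j)\|\le\varepsilon$. If either $W(\mathbf w_0)\le\eta$ or $n\ge L\log(2+\|\mathbf w_0\|)$, then $W(\mathbf w_n)\le\eta$.*

*Proof.* The map $B$ differs by a bounded amount from $(y,z)\mapsto((y-z)/2,y)$. This linear map multiplies the norm $(x,y)\mapsto(2x^2-xy+y^2)^{1/2}$ by $1/\sqrt2$. So there are a constant $L_0$ and a compact set $K\supset\{W\le\eta\}$ such that, for any $\varepsilon\le1$, we have $\mathbf w_j\in K$ whenever $j\ge L_0\log(2+\|\mathbf w_0\|)$.

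By Lemma 2.2, the continuous function $\max\{W,\eta\}-W\circ B$ has a positive minimum $2\eta'$ on $K$. For small $\varepsilon$, uniform continuity gives

$$W(\mathbf w_{j+1})\le\max\{W(\mathbf w_j),\eta\}-\eta'\qquad\text{whenever }\mathbf w_j\in K.$$

Both assertions follow, since $W$ is bounded on $K$. □

**Theorem 2.4** *Let $A$ be symmetric and nonsingular with exactly two distinct eigenvalues $a,b$, and suppose that method (4) does not terminate. If*

$$\alpha_1=\alpha_2=\frac2{a+b}, \tag{12}$$

*then $\alpha_k=\alpha_1$ and $\|\mathbf g_{k+1}\|=\big|\frac{b-a}{b+a}\big|\,\|\mathbf g_k\|$ for all $k$. In every other case there are $c,C>0$, depending on $A$ and the start, such that*

$$\exp(-C\,2^{k/2})\le\|\mathbf g_k\|\le\exp(-c\,2^{k/2})\qquad\text{for all large }k. \tag{13}$$

*Proof.* If (12) holds, then $M_2=M_1$ by (8), so $\mu_3=\mu_2=\beta$. By induction $\mu_k=\beta$ for all $k$, and (5) gives the stated factor.

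Suppose that (12) fails. If $\{z_k\}$ were bounded, Lemma 2.3 applied to $\mathbf v_{k+n},\dots,\mathbf v_k$ with $n$ large would give $W(\mathbf v_k)\le\eta$ for every $k$ and $\eta$. Then $M_k$ would be constant, and (8) would imply (12). So $\{z_k\}$ is unbounded.

Let $\theta=(1+\mathrm i\sqrt7)/2=\sqrt2\,e^{\mathrm i\omega}$, where $\pi/3<\omega<\pi/2$, and put $\xi_k=z_{k+1}+(\theta-1)z_k$. Since $\theta^2-\theta+2=0$, Lemma 2.1 gives $\xi_{k+1}=\theta\xi_k+O(1)$. Hence $\theta^{-k}\xi_k$ has a limit $\zeta$, and $\xi_k=\zeta\theta^k+O(1)$. Taking imaginary parts,

$$z_k=\tfrac2{\sqrt7}\operatorname{Im}(\zeta\theta^k)+O(1),$$

and $\zeta\ne0$ because $\{z_k\}$ is unbounded. Among any six consecutive indices, the sine of the argument of $\zeta\theta^k$ is at least $1/2$ for one index and at most $-1/2$ for another. Therefore both $\sum_{j\le k}\max\{z_j,0\}$ and $\sum_{j\le k}\max\{-z_j,0\}$ eventually lie between positive multiples of $2^{k/2}$.

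By (7) and Lemma 2.1,

$$-\log|1-a/\mu_{j+1}|=\max\{z_j,0\}+O(1),\qquad -\log|1-b/\mu_{j+1}|=\max\{-z_j,0\}+O(1).$$

Summing over $j$ gives bounds of the form (13) for each component, and hence for $\|\mathbf g_k\|$. □

### 2.3 Some Discussions

We call a start satisfying (12) *stationary*. By (7) it requires $q_1=q_2=(a+3b)/(3a+b)$. For $A=\operatorname{diag}(1,\lambda)$, assumption (36) of [3] can thus be replaced by the necessary and sufficient condition that $q_1$ and $q_2$ are not both equal to $(3\lambda+1)/(\lambda+3)$.

The steepest descent stepsize $\alpha_1=\mathbf g_1^T\mathbf g_1/\mathbf g_1^TA\mathbf g_1$ equals $1/\beta$ only if $q_1=1$, which is not the stationary ratio. With this first step, *every* starting point for which the step is defined leads to termination or to (13).

Stationary starts exist exactly when $\beta$ is a value of $\nu$. This is always so for $a>0$. For $a<0$ it is so if $b>(3+2\sqrt2)|a|$, and not if $b<(3+2\sqrt2)|a|$. For example,

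$$A=\operatorname{diag}(-1,7),\qquad \mathbf g_1=(\sqrt5,1)^T,\qquad \alpha_1=1/3$$

give $\alpha_k=1/3$ and $\|\mathbf g_{k+1}\|=\frac43\|\mathbf g_k\|$ for all $k$. So method (4), with arbitrary starting data, does not converge on every symmetric system.

The lower bound in (13) also shows that estimate (46) of [3], which would give R-order two, is too strong. Its derivation uses $|\theta|=2$ in place of $|\theta|=\sqrt2$. The correct modulus is used in [5].

## 3 Analysis of Method (4) for Three Eigenvalues

Let the spectrum $\Lambda=\{\lambda_1,\lambda_2,\lambda_3\}$ of $A$ satisfy

$$0<|\lambda_1|<\lambda_2<\lambda_3,\qquad \lambda_1+\lambda_3\ne2\lambda_2. \tag{14}$$

Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\Lambda$, and may change from line to line. Up to Theorem 3.4 we assume that no component ever vanishes.

### 3.1 Some Basic Analysis

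Let $\mathbf u_k\in\mathbb R^3$ have entries $u_k^{(i)}=\log g_k(\lambda_i)$. Denote its largest entry by $m_k$ and the difference of its two largest entries by $\gamma_k\ge0$. Put $\Delta_k=m_k-m_{k+1}$, and let $\mathbf e_i$ be the coordinate vectors.

**Lemma 3.1** *There is a constant $C_0$ such that the following holds for $k\ge1$.*

(R) *If $|u_k^{(1)}-u_k^{(3)}|\ge C_0$, then $\mathbf u_{k+2}=\mathbf u_{k+1}-2\gamma_k\mathbf e_j+O(1)$, where $j$ is the position of a largest entry of $\mathbf u_k$.*

(S) *Otherwise $\mathbf u_{k+2}=\mathbf u_{k+1}-d\,\mathbf e_2+O(1)$ for some $d\ge2\gamma_k$.*

*Proof.* Put $w_i=g_k(\lambda_i)^2/\|\mathbf g_k\|^2$ and $\mu=\mu_{k+1}$. Then $|\lambda_1|\le|\mu|\le\lambda_3$ and

$$\mu^2-\lambda_i^2=\sum_{l\ne i}w_l(\lambda_l^2-\lambda_i^2). \tag{15}$$

When $1-w_i$ is small, $\mu$ has the sign of $\lambda_i$. It follows that $|1-\lambda_i/\mu|\le C(1-w_i)$ in all cases.

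For $i=1,3$ the two terms in (15) have the same sign. For $i=2$, one term is at least twice the other in modulus if $|u_k^{(1)}-u_k^{(3)}|\ge C_0$ with $C_0$ large. In these cases we also have $|1-\lambda_i/\mu|\ge c(1-w_i)$.

Finally, $-\log(1-w_i)$ equals $2\gamma_k+O(1)$ for $i=j$ and is $O(1)$ for $i\ne j$. This gives (R). It also gives (S), because there $\gamma_k\le C_0$ unless $j=2$. □

For $k\ge2$, in the passage from $\mathbf u_k$ to $\mathbf u_{k+1}$ no entry rises by more than $C$, and at most one falls by more than $C$. Together with the lemma, this gives

$$-C\le\Delta_k\le\gamma_k+C,\qquad m_{k+2}\le m_k-\gamma_k+C\qquad(k\ge2). \tag{16}$$

Our second Lyapunov function is

$$V_k=2m_k+m_{k+1}-\sum_iu_{k+1}^{(i)}.$$

In terms of $S_k=\sum_i(m_k-u_k^{(i)})\ge2\gamma_k$, it can be written as

$$V_k=S_{k+1}+2\Delta_k=S_k-\Delta_k-\sum_i\log|1-\lambda_i/\mu_k|. \tag{17}$$

The second form and (16) imply

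$$V_k\ge-\log\operatorname{dist}(\mu_k,\Lambda)-C\qquad(k\ge2). \tag{18}$$

We shall use Hoffman's theorem [9]: for a consistent finite system of linear equations and weak linear inequalities, the distance from any point to the solution set is at most a constant, depending only on the system, times the largest violation of a constraint at that point.

**Lemma 3.2** *We have*

$$V_{k+1}\ge V_k-C\quad(k\ge2),\qquad V_{k+2}\ge V_{k-3}+c\gamma_k-C\quad(k\ge5). \tag{19}$$

*Proof.* We first consider *exact* sequences, which obey Lemma 3.1 without errors. By this we mean that $\mathbf u_{k+2}=\mathbf u_{k+1}-d_k\mathbf e_{j_k}$, where for each $k$ one of the following holds:

- (R) $j_k$ is the position of a largest entry of $\mathbf u_k$, and $d_k=2\gamma_k$;
- (S) $u_k^{(1)}=u_k^{(3)}$, $j_k=2$, and $d_k\ge2\gamma_k$.

For such a sequence $0\le\Delta_k\le\min\{d_{k-1},\gamma_k\}$, and

$$E_k:=V_{k+1}-V_k=d_k-2\Delta_k-\Delta_{k+1}.$$

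If $\Delta_k=0$, then $E_k\ge0$. If $\Delta_k>0$, the largest entry of $\mathbf u_k$ is unique, and its position equals both $j_{k-1}$ and $j_k$. The other entries do not move between the indices $k$ and $k+2$, so $\Delta_k+\Delta_{k+1}\le\gamma_k$. Hence

$$E_k\ge\gamma_k-\Delta_k\ge\Delta_{k+1}\ge0\qquad\text{if }\Delta_k>0. \tag{20}$$

Thus $V_k$ is nondecreasing along exact sequences.

Suppose that $E_{l-1}=E_l=0$ and $\Delta_l>0$. By (20) at $l-1$ we must have $\Delta_{l-1}=0$, and by (20) at $l$ we have $\Delta_l=\gamma_l$. The equation $E_{l-1}=0$ then says that the largest entry of $\mathbf u_l$ is lowered exactly to the level of the second. Therefore

$$\Delta_{l-1}=0,\qquad d_{l-1}=\gamma_l>0,\qquad\gamma_{l+1}=0. \tag{21}$$

We claim that $E_{k-3}=\dots=E_k=0$ implies $\Delta_k=0$. Otherwise (21) gives $\Delta_{k-1}=0$ and $\gamma_{k-1}\le d_{k-1}/2<\gamma_k$. So $\mathbf u_k\ne\mathbf u_{k-1}$, that is, $d_{k-2}>0$. Now $E_{k-2}=0$ gives $\Delta_{k-2}>0$, and (21) with $l=k-2$ gives $\gamma_{k-1}=0$. Since $d_{k-1}>0$, the index $k-1$ is of type (S), with $u^{(1)}_{k-1}=u^{(3)}_{k-1}=m_{k-1}$. One of these two entries is unchanged in $\mathbf u_k$, and again in $\mathbf u_{k+1}$ because $j_{k-1}=2$. This contradicts $\Delta_k>0$.

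Applying the claim at $k$ and $k+1$, and using $2\gamma_k\le d_k=E_k+2\Delta_k+\Delta_{k+1}$, we obtain for every exact sequence $\mathbf u_{k-4},\dots,\mathbf u_{k+3}$ that

$$E_{k-3}=\dots=E_{k+1}=0\quad\Longrightarrow\quad\gamma_k=0. \tag{22}$$

Now take at most eight consecutive vectors of the true iteration. Record the order of the entries of each vector, and which case of Lemma 3.1 applies at each step. With these choices fixed, $m_j$, $\gamma_j$ and $E_j$ are linear functions. The order relations and the conditions for exactness form one of finitely many homogeneous linear systems, and the true vectors violate it by $O(1)$. By Hoffman's theorem they lie within $O(1)$ of an exact sequence. Applied to $\mathbf u_{k-1},\dots,\mathbf u_{k+2}$, this gives $E_k\ge-C$.

For the second inequality, add the five equations in (22) to the system for $\mathbf u_{k-4},\dots,\mathbf u_{k+3}$. Hoffman's theorem and (22) give $\gamma_k\le C(1+\sum_{j=k-3}^{k+1}|E_j|)$. Since $|E_j|\le E_j+C$, the sum is at most $V_{k+2}-V_{k-3}+C$. □

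### 3.2 R-Superlinear Convergence of Method (4)

By (19), $V_k$ grows whenever a large gap $\gamma_k$ appears. We must show that such gaps keep appearing.

Choose two eigenvalues $a<b$ and call the third one $h$. By (14) we have $0<|a|<b$, so the notation of Section 2 applies to this pair. Relation (8) still holds, and $\beta\notin\Lambda$. Given $\tau,\eta>0$, call an index $j\ge2$ *planar* for the pair if

$$g_j(h)\le\tau\min\{g_j(a),g_j(b)\},$$

and *stalled* if in addition $W(\mathbf v_j)\le\eta$. Let $\delta_1$ be half the least distance from $\Lambda$ to the midpoint of a pair.

**Lemma 3.3** *The numbers $\eta,\tau$ and positive constants $L,R_1$ can be chosen so that the following statements hold for each of the three pairs.*

(i) *If $j$ is stalled, then $\operatorname{dist}(\mu_j,\Lambda)\ge\delta_1$.*

(ii) *If $j,\dots,j+n$ are planar and $n\ge L\log(2+\|\mathbf v_{j+n}\|)$, then $j$ is stalled.*

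(iii) *If $j\ge3$, both $j$ and $j+1$ are stalled, and $V_j\ge R_1$, then $j-1$ is stalled.*

*Proof.* We take $\eta$ small, then $\tau$ small, and then $R_1$ large. If $j$ is stalled, then $z_j$, $z_{j+1}$ and $T(\mu_j)=z_j-z_{j+1}$ are $O(\sqrt\eta)$. Since $|\mu_j|\le\lambda_3$ and $(\mu-a)^2-(\mu-b)^2=2(b-a)(\mu-\beta)$, we get

$$\mu_j=\beta+O(\sqrt\eta). \tag{23}$$

This proves (i).

Next we show that, for planar $j$,

$$\mathbf v_j=B(\mathbf v_{j+1})+O(\tau^2). \tag{24}$$

By (15), $(b^2-\mu_{j+1}^2)/(\mu_{j+1}^2-a^2)=e^{M_j}(1+O(\tau^2))$. Hence $|\mu_{j+1}|=|\nu(M')|$ for some $M'=M_j+O(\tau^2)$. Likewise the sign of $\mu_{j+1}$ is $\operatorname{sign}(ae^{M''}+b)$ for some $M''=M_j+O(\tau^2)$.

If $\mu_{j+1}=\nu(M')$, then $H(T(\mu_{j+1}))=M'-M_*$, and (24) follows from (8). Otherwise $a<0$ and $\bar M$ lies between $M'$ and $M''$. Then $M_j=\bar M+O(\tau^2)$ and $\mu_{j+1}=\pm\rho+O(\tau^2)$. As $H$ is Lipschitz and $H(T(\pm\rho))=\bar M-M_*$, relation (24) holds again. For small $\tau$, Lemma 2.3 now gives (ii).

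In (iii), $|\mu_{j+1}|$ is close both to $|\nu(M_*)|$ and, by (23), to $\beta$. These two numbers depend only on the pair, so they are equal if $\eta$ and $\tau$ were chosen small enough. We note that, whenever $|\nu(M_*)|=\beta$,

$$\beta^2\text{ lies outside the closed interval with endpoints }h^2\text{ and }\nu(M_*+T(h))^2. \tag{25}$$

Indeed, if $h>\beta$, then $T(h)<0$ and both endpoints exceed $\beta^2$. If $h<\beta$, then $T(h)>0$ and, by (14), $|h|<\beta$, so both endpoints are less than $\beta^2$.

By (i) and (17), $S_j=V_j+O(1)$. Since $g_j(a)$ and $g_j(b)$ are comparable, it follows that

$$g_j(h)\le Ce^{-R_1}\min\{g_j(a),g_j(b)\}.$$

Suppose that $j-1$ is not planar. Then (5) gives $|\mu_{j-1}-h|\le C\tau^{-1}e^{-R_1}|\mu_{j-1}-\lambda|$ for $\lambda=a$ or $\lambda=b$. Thus $\mu_{j-1}=h+O(\tau^{-1}e^{-R_1})$, and (8) gives

$$M_{j-1}=M_*+T(h)+O(\sqrt\eta+\tau^{-1}e^{-R_1}).$$

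But $\mu_j^2$ is a convex combination of $h^2$ and $\nu(M_{j-1})^2$, so (23) contradicts (25). Hence $j-1$ is planar, and it is stalled by (24) and Lemma 2.3. □

**Theorem 3.4** *Assume (14). There are $\delta,c>0$, depending only on $\Lambda$, such that for every start from which method (4) does not terminate the following are equivalent:*

(a) *$\operatorname{dist}(1/\alpha_k,\Lambda)<\delta$ for at least one $k\ge2$;*

(b) *$\exp(-e^k)\le\|\mathbf g_k\|\le\exp(-e^{c\sqrt k})$ for all large $k$;*

(c) *the convergence is R-superlinear.*

*Proof.* Clearly (b) implies (c). If (a) fails, then $\|\mathbf g_{k+1}\|\ge(\delta/\lambda_3)\|\mathbf g_k\|$ for $k\ge2$, so (c) fails. It remains to derive (b) from (a). Let $\delta\le\delta_1$, and let $k_0$ be an index as in (a).

Suppose first that a component vanishes, say $g_l(h)=0$ with $l$ least. Theorem 2.4 applies from the index $l$ on, and gives (b) unless the iteration is stationary from there. If it were, and $l=1$, then $\mu_k=\beta$ for all $k$, contrary to (a). If $l\ge2$, we would have $\mu_{l-1}=h$, $M_l=M_*$ and $\mu_l=\nu(M_*)=\beta$. Then $M_{l-1}=M_*+T(h)$, and $\mu_l^2$ would lie in the interval in (25), which is impossible. So we may assume that no component vanishes.

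Let $R_0\ge2R_1$ be a large constant. By (18) we can choose $\delta$ so that $V_{k_0}\ge R_0$. Consider $R\ge R_0$ and $k\ge k_0$ such that

$$V_k\ge R,\qquad V_j\ge R_1\quad(k_0\le j\le k), \tag{26}$$

and put $n=\lceil3L\log R\rceil$. By (19), $V_j\ge R-C(n+2)\ge R/2$ for $k\le j\le k+n+2$. We claim that

$$\gamma_l>R/20\qquad\text{for some }l\in[k+3,\,k+n]. \tag{27}$$

Suppose not. For $k+4\le j\le k+n$, relations (16) and (17) show that the two smallest entries of $\mathbf u_j$ differ by

$$S_j-2\gamma_j=V_{j-1}-2\Delta_{j-1}-2\gamma_j\ge R/2-R/5-C\ge R/4.$$

In this range the first and third entries fall by at most $R/10+C$ per step, and no entry rises by more than $C$. The position of the smallest entry can therefore change only to $2$, and so it changes at most once.

We obtain a block of at least $(n-3)/2$ consecutive indices that are planar for one pair. On this block $|z_j|\le R/10+C$, so $\|\mathbf v_j\|\le R$ except possibly at the last index. By Lemma 3.3(ii), the first two indices of the block are stalled. Repeated use of (iii) shows that $k_0$ is stalled, which contradicts (i). This proves (27).

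By (19) and (27),

$$V_{l+2}\ge V_{l-3}+cR/20-C\ge R-Cn+cR/20-C\ge(1+c_1)R$$

with a constant $c_1>0$. So (26) holds with $(k,R)$ replaced by $(l+2,(1+c_1)R)$.

Starting from $(k_0,R_0)$, we get indices $k_0<k_1<\cdots$ with $k_{i+1}-k_i\le C(i+1)$, and hence $k_i\le k_0+Ci^2$. By (16) and (27), the largest entry falls by at least $(1+c_1)^iR_0/20-C$ in the two steps ending at $k_{i+1}$. It rises by at most $C$ in any other step. Thus

$$m_k\le m_{k_0}+Ck-(1+c_1)^iR_0/20\qquad(k\ge k_{i+1}).$$

For large $k$ we can take $i$ to be at least a fixed positive multiple of $\sqrt k$. This gives the upper bound in (b).

For the lower bound, put $t_k=|u_k^{(1)}-u_k^{(3)}|$. If the first or third entry of $\mathbf u_k$ is largest, then $\gamma_k\le t_k$. Lemma 3.1 therefore gives $t_{k+2}\le t_{k+1}+2t_k+C$ and $u_{k+2}^{(1)}\ge u_{k+1}^{(1)}-2t_k-C$. Hence $u_k^{(1)}\ge-C'2^k$, with $C'$ depending on the start. □

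### 3.3 Sharpness of the Rate

The last proof allows a wait of order $\log R$ steps at each scale $R$. We now show that such waits can occur at every scale. We begin with the exact sequence of type (R) that starts from

$$\mathbf U_0=\mathbf U_1=(0,-r,-D),\qquad 0<r<D. \tag{28}$$

We write $X\asymp Y$ when $X/Y$ lies between two positive constants.

**Lemma 3.5** *There are $\kappa\in(0,1)$, an infinite set $\mathcal N$ of positive integers with bounded gaps, and numbers $\ell_n,Q_n$ $(n\in\mathcal N)$, with $\ell_n$ nondecreasing and*

$$\ell_n\asymp2^{n/2},\qquad(1+2\kappa)\ell_n\le Q_n\le3\ell_n,$$

*such that the following holds whenever $r':=D-\ell_nr\in(0,\kappa\ell_nr]$. In each of $\mathbf U_1,\dots,\mathbf U_{n+2}$ the third entry is $-D$, and any two entries differ by at least $\min\{r,r'\}$. The first entry is the largest in $\mathbf U_n$. The entries of $\mathbf U_{n+1}$ are in the same order as those of*

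$$\mathbf U_{n+2}=-\ell_nr\,(1,1,1)+(-Q_nr,\,0,\,-r').$$

*Proof.* First let $D$ be so large that the third entry plays no part. The first entry of $\mathbf U_j$ minus the second is then $\chi_jr$, where $\chi_0=\chi_1=1$ and $\chi_{j+2}=\chi_{j+1}-2\chi_j$. Each $\chi_j$ is an odd integer, and $\chi_j=K2^{j/2}\cos(j\omega+\varphi)$ for some $K>0$ and $\varphi$.

Let $\mathcal N$ consist of the $n\ge2$ for which $(n-\frac12)\omega+\varphi$ lies in a fixed small arc around $0$ modulo $2\pi$. The number $2\cos\omega=1/\sqrt2$ is not an algebraic integer, so $\omega/\pi$ is irrational and $\mathcal N$ has bounded gaps. Since $\cos(\omega/2)>0>\cos(3\omega/2)$, there is $\kappa\in(0,1)$ such that

$$\chi_{n-2}<0<\chi_{n-1},\qquad\chi_n\asymp2^{n/2},\qquad-\chi_{n+1}\ge4\kappa\chi_n\qquad(n\in\mathcal N).$$

The recurrence gives $\chi_{n-1}<\chi_n$, and hence $-\chi_{n+1}<\chi_n$.

Let $-\ell_nr$ be the second entry of $\mathbf U_n$. Entries never rise, so $\ell_n$ is nondecreasing and $\ell_n\ge\chi_n$. Both $\mathbf U_{n-1}$ and $\mathbf U_n$ have largest entry $(\chi_n-\ell_n)r$. Thus $V_{n-1}=(2\chi_n-\ell_n)r+D$, while $V_1=2r+D$. As $V$ is nondecreasing along exact sequences, $\ell_n\le2\chi_n$. The number $Q_n=-\chi_{n+2}=2\chi_n-\chi_{n+1}$ therefore satisfies the stated bounds.

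Now let $r'\in(0,\kappa\ell_nr]$. Up to the index $n$, the third entry lies at least $r'$ below the others, so the computation above is valid through $\mathbf U_{n+2}$. The second entry equals $-\ell_nr$ at the indices $n$, $n+1$ and $n+2$. At $n+1$ the first entry lies $|\chi_{n+1}|r\ge2r'$ below the second. All the assertions follow. □

**Theorem 3.6** *Let $A$ have exactly three distinct eigenvalues, with $0<|\lambda_1|<\lambda_2<\lambda_3$, and let $s\in[\frac12,1]$. There are a starting point and constants $c,C>0$ such that method (4), with the steepest descent stepsize at the first iteration, keeps all three components nonzero and satisfies*

$$\exp(-e^{Ck^s})\le\|\mathbf g_k\|\le\exp(-e^{ck^s})\qquad\text{for all large }k. \tag{29}$$

*If $\lambda_1>0$, the same statement holds for each of the BB stepsizes (3).*

*Proof.* Only the following property is used. If the entries of $\mathbf u_k$ differ pairwise by more than a suitable constant, then $\mu_{k+1}\notin\Lambda$, the number $\mu_{k+1}$ depends continuously on $\mathbf u_k$, and

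$$\|\mathbf u_{k+2}-\mathbf u_{k+1}+2\gamma_k\mathbf e_j\|_\infty\le C_2, \tag{30}$$

where $j$ is the position of the largest entry of $\mathbf u_k$. For method (4) this follows from the proof of Lemma 3.1. For the stepsizes (3) we have $\mu_{k+1}-\lambda_j=\sum_{l\ne j}\tilde w_l(\lambda_l-\lambda_j)$ with weights $\tilde w_l\asymp w_l$. The term of the second largest component dominates this sum, which gives the same property. The computation also applies to the initial steepest descent step, and we take $C_2$ large enough to cover it.

Call $k$ a *restart with data* $(r,D)$, where $0<r<D$, if after a permutation of the entries

$$\mathbf u_k=m_k(1,1,1)+(0,-r,-D),\qquad\|\mathbf u_{k+1}-\mathbf u_k+2r\mathbf e_1\|_\infty\le5C_2.$$

Define $\sigma$ by $8^\sigma=1+\kappa/2$. For $i\ge0$, let $n_i$ be the least element of $\mathcal N$ not below $n_*+\sigma(i+1)^{1/s-1}$, where $n_*$ is so large that $\ell_{n_0}\ge12/\kappa$. Since $s\ge1/2$, we have $n_i\le\sigma i+O(1)$. Put $k_0=1$ and $k_{i+1}=k_i+n_i+1$, so that $k_i\asymp i^{1/s}$ for $i\ge1$. With the abbreviations $\ell=\ell_{n_i}$, $Q=Q_{n_i}$ and $\ell'=\ell_{n_{i+1}}$, set

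$$J_i=\Big[\ell+\frac{Q}{4\ell'},\ \ell+\frac{2Q}{\ell'}\Big]\subset[\ell,\,(1+\kappa/2)\ell].$$

Fix a large $D_0$ and consider the starts $\mathbf u_1=(0,-D_0/t,-D_0)$ with $t\in I_0:=J_0$. We construct nested compact intervals $I_i$ with the following properties:

- for $t\in I_i$, the index $k_i$ is a restart, and its data satisfy $(1+\kappa/2)^iD_0\le D_i\le4^iD_0$;
- $\mathbf u_{k_i}$ and $\mathbf u_{k_i+1}$ are continuous on $I_i$, and $t\mapsto D_i/r_i$ maps $I_i$ onto $J_i$.

These hold for $i=0$ by the choice of the first step. Assume them for $i$, and apply Lemma 3.5 with $(r,D)=(r_i,D_i)$ and $n=n_i$. Put $r'=D-\ell r$ and $D'=Qr$. The definition of $J_i$ gives $0<r'\le\kappa\ell r$ and

$$1+\kappa\le\frac{D'}D\le3,\qquad\frac{\ell'}2\le\frac{D'}{r'}\le4\ell',\qquad\min\{r,r'\}\ge\frac D{4\ell'}\ge cD_0\,5^{n_i}. \tag{31}$$

The last inequality holds because $D\ge cD_08^{n_{i+1}}$, $\ell'\le C2^{n_{i+1}/2}$ and $8/\sqrt2>5$. Both extreme values of $D'/r'$ are attained on $I_i$.

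Compare $\mathbf u_{k_i+j-1}-m_{k_i}(1,1,1)$, suitably permuted, with $\mathbf U_j$, and let $\epsilon_j$ be their distance in the maximum norm. We have $\epsilon_1=0$ and $\epsilon_2\le5C_2$. The vector subtracted in a step of type (R) has entries $2\max\{0,\,u^{(p)}-\max_{l\ne p}u^{(l)}\}$, $p=1,2,3$, and so is 4-Lipschitz in $\mathbf u$. As long as (30) applies, therefore,

$$\epsilon_{j+2}\le\epsilon_{j+1}+4\epsilon_j+C_2,$$

and $\epsilon_j\le C5^j$. By (31), for $j\le n_i+2$ this error is at most $C/D_0$ times the separation of the entries of $\mathbf U_j$. For large $D_0$, induction on $j$ shows that (30) applies throughout, and that all these vectors depend continuously on $t$.

In the step ending at $k_{i+1}$, the two entries that end up largest move by at most $C_2$ each. They are also the two largest, in the same order, at $k_{i+1}-1$. So the gaps at these two indices differ by at most $2C_2$, and by (30) the index $k_{i+1}$ is a restart. Its data are

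$$r_{i+1}=r'(1+O(1/D_0)),\qquad D_{i+1}=D'(1+O(1/D_0)).$$

For $D_0$ large, independently of $i$, relation (31) gives the required bounds on $D_{i+1}$. It also shows that the range of the continuous function $D_{i+1}/r_{i+1}$ contains $[\ell',2\ell']\supset J_{i+1}$. Some compact subinterval $I_{i+1}$ of $I_i$ is therefore mapped onto $J_{i+1}$. This completes the induction.

Take $t\in\bigcap_iI_i$. The comparison gives $m_k\ge m_{k_i}-2D_i$ for $k_i\le k\le k_{i+1}$, and $m_{k_{i+1}}\le m_{k_i}-D_i/4$. Since $m_1=0$, for $i\ge1$ and such $k$ we obtain

$$D_{i-1}/4-C_2(n_i+1)\le-m_k\le2(D_0+\dots+D_i).$$

Hence $\log(-m_k)\asymp i\asymp k^s$ for large $k$, which is (29). □

### 3.4 Some Discussions

Condition (a) of Theorem 3.4 holds for every $\alpha_1$ if $\mathbf g_1$ makes a small enough angle with an eigenspace. It is thus a three-dimensional counterpart of the assumption in [3], and it is also necessary. It cannot be dropped, as the stationary starts of Section 2.3 show.

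Nor can the spacing condition in (14) be dropped. If $\lambda_1>0$ and $\lambda_1+\lambda_3=2\lambda_2$, a stationary start for the pair $\lambda_1,\lambda_3$ has $\mu_k=\lambda_2$ for all $k$ and converges only linearly. This remains true if an arbitrary middle component is added to $\mathbf g_1$.

Theorem 3.6 with $s=1/2$ shows that $\sqrt k$ cannot be replaced by any faster growing function, either in Theorem 3.4 or in Theorem 1 of [8]. With $s=1$ it shows that the order $k$ in the lower bound of Theorem 3.4(b) is attained. For $s<1$ the iterations in (29) are R-superlinear but have R-order one, which by Theorem 2.4 is impossible for method (4) in two dimensions.

## 4 Concluding Remarks

For two distinct eigenvalues the behavior of method (4) is now completely known: it terminates, is stationary, or has R-order exactly $\sqrt2$. For three eigenvalues satisfying (14), one sufficiently good eigenvalue estimate is necessary and sufficient for a nonterminating iteration to be R-superlinear, and the exponents $s$ for which (29) can hold are exactly those in $[\frac12,1]$.

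We have not computed the threshold $\delta$, nor estimated the size of the set of starts that never reach it. Indefinite spectra in which the two eigenvalues of largest modulus have opposite signs are not covered by Section 3. We also do not know which rate in Theorem 3.6 is the typical one.
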